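# Sound Value Iteration via Fixpoint Induction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sound value iteration algorithm of Quatmann and Katoen approximates reachability probabilities with a guaranteed error. Its correctness for Markov decision processes (MDPs) has been established by constructing history-dependent schedulers for an objective that changes during the run. We give a short proof that works with the Bellman operator alone. After $k$ iterations, the algorithm's upper estimate is the result of $k$ steps of ordinary value iteration, started from the *current* upper bound. Each update of a bound is therefore an instance of fixpoint induction. As in the original work, the MDP is finite and contracting, and an infinite upper bound is read as a sufficiently large number. The same proof covers Markov chains and expected rewards of arbitrary sign.

## 1 Introduction

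Markov decision processes (MDPs) [14] describe systems whose behaviour depends on both choice and chance. A basic task in their verification is to compute the maximal probability of reaching a set of goal states [3]. Value iteration converges to this probability, but two successive iterates can be close to each other and still far from the limit. Interval iteration [4,7,9] obtains an error bound by iterating a lower and an upper starting vector, both of which must be known beforehand.

Sound value iteration, due to Quatmann and Katoen [15], finds such bounds while it runs. It computes vectors $x_k$ and $y_k$, which hold the probabilities of having reached the goal and of still being undecided after $k$ steps. From the quotients $x_k[s]/(1-y_k[s])$ it derives numbers $\ell_k$ and $u_k$, and it encloses the solution between $x_k+\ell_k y_k$ and $x_k+u_k y_k$. The main result [15, Theorem 5] is that, for contracting MDPs, this procedure terminates with an $\varepsilon$-approximation.

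For Markov chains (MCs), the original argument is already short. For MDPs, it builds a history-dependent scheduler in each iteration and tracks the set of bounds for which this scheduler is optimal. It then justifies $u_k$ by an auxiliary infinite sequence of bounds and three cases for the position of its limit. Azeem, Křetínský and Weininger [1,2], whose work is the closest to ours, extend the algorithm to stochastic games. They note that [15] does not prove the optimality of the schedulers, and they supply a two-page proof in the game setting [1, Remark 3.2]. The validity of $u_k$ is a further lemma [2, Lemma 3.5].

This paper proves the theorem without these constructions. Let $f$ be the Bellman operator, $v$ its fixpoint, and $\mathbf 1$ the all-ones vector. For finite $u_k$, the upper bound takes two steps.

1. We have $x_k+u_k y_k=f^k(u_k\mathbf 1)$. This identity does not involve $v$ and follows by comparing two affine functions.
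2. Whenever the algorithm lowers $u_k$, it ensures $x_k+u_k y_k\le u_k\mathbf 1$. Thus $f^k(u_k\mathbf 1)\le u_k\mathbf 1$, and fixpoint induction gives $v\le u_k\mathbf 1$.

The lower bound follows in the same way. Apart from the Bellman equation $f(v)=v$, everything needed for the main theorem is proved below.

The tools are classical. Fixpoint induction goes back to Park [12], and error bounds of a related kind for discounted problems are due to MacQueen [11] and Porteus [13]. In probabilistic verification, fixpoint induction underlies optimistic value iteration [10], fixpoint certificates [8], and latticed $k$-induction [5]. The view of actions as affine functions of the bound comes from [15] and is developed in [2]. Our contribution is the observation that the updates of sound value iteration satisfy the premise of fixpoint induction for $f^k$, together with the resulting proof.

## 2 Preliminaries

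Inequalities between vectors and absolute values of vectors are taken entrywise. All arithmetic is exact.

### 2.1 Models and Objectives

An MDP has a finite state set $S$, an initial state $s_I$, and a finite nonempty set $\mathit{Act}(s)$ of actions at each state $s$. Action $\alpha\in\mathit{Act}(s)$ leads to $s'$ with probability $\mathbf P(s,\alpha,s')$. An MC has one action per state.

Fix a set $G$ of absorbing goal states. Let $S_0$ consist of the states from which $G$ is unreachable, and put $S_?=S\setminus(G\cup S_0)$. We assume $s_I\in S_?$, since otherwise the answer is $0$ or $1$.

As in [15], the MDP is assumed to be *contracting*: from every state and under every scheduler, $G\cup S_0$ is reached almost surely. This is automatic for MCs. For MDPs, the algorithm of [15] requires it of its input, and it is achieved by first collapsing end components [7,9].

All vectors are indexed by $S_?$. For $s\in S_?$ and $\alpha\in\mathit{Act}(s)$, let

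$$
p(s,\alpha)=\big(\mathbf P(s,\alpha,s')\big)_{s'\in S_?},
\qquad
b(s,\alpha)=\sum_{s'\in G}\mathbf P(s,\alpha,s').
$$

Define two monotone operators by

$$
f(w)[s]=\max_{\alpha\in\mathit{Act}(s)}\big(b(s,\alpha)+p(s,\alpha)\cdot w\big),
\qquad
h(w)[s]=\max_{\alpha\in\mathit{Act}(s)}p(s,\alpha)\cdot w .
$$

The maximal reachability probabilities $v[s]=\Pr^{\max}_s(\Diamond G)$ satisfy the Bellman equation $f(v)=v$ [3, Chapter 10].

For *expected rewards*, take $S_?=S\setminus G$, assume that $G$ is reached almost surely from every state under every scheduler, and let $b(s,\alpha)\in\mathbb R$ be the reward of $\alpha$ at $s$. The vector $v$ of maximal expected rewards collected until reaching $G$ again satisfies $f(v)=v$ [6]. Our proofs allow arbitrary real $b$, so they treat both objectives at once.

### 2.2 Value Iteration and Fixpoint Induction

The following facts are standard. We include their proof for completeness.

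**Lemma 1.** *For a contracting MDP, the following hold.*

*(a) $h^n(\mathbf 1)\to0$ as $n\to\infty$.*

*(b) Let $k\ge1$ and $w\in\mathbb R^{S_?}$. If $f^k(w)\le w$, then $v\le w$. If $w\le f^k(w)$, then $w\le v$.*

*Proof.* (a) Since $h$ is monotone and continuous and $h(\mathbf 1)\le\mathbf 1$, the vectors $h^n(\mathbf 1)$ decrease to some $z\ge0$ with $h(z)=z$. Suppose that the largest entry $m$ of $z$ is positive, and let $T=\{s\in S_?\mid z[s]=m\}$. Each $s\in T$ has an action $\alpha$ with $p(s,\alpha)\cdot z=m$. The entries of $p(s,\alpha)$ sum to at most one, so $\alpha$ leads to $T$ with probability one. Playing these actions never leaves $T$, which contradicts the contraction assumption.

(b) For every $w$ we have $|f(w)-v|=|f(w)-f(v)|\le h(|w-v|)$. Iterating gives

$$
|f^n(w)-v|\le\|w-v\|_\infty\cdot h^n(\mathbf 1),
$$

so $f^n(w)\to v$. If $f^k(w)\le w$, then $f^{nk}(w)\le w$ for all $n$ by monotonicity, and hence $v\le w$. The second claim follows by reversing the inequalities. ∎

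## 3 Soundness for MCs

We first show the argument without nondeterminism, where it yields the bounds of [15, Theorems 1 and 3]. Section 4 does not depend on this section.

For an MC, put $x_k=f^k(0)$ and $y_k=h^k(\mathbf 1)$. Then $x_k[s]$ is the probability of reaching $G$ from $s$ within $k$ steps, or the expected reward collected within $k$ steps. The entry $y_k[s]$ is the probability of remaining in $S_?$ throughout these steps.

**Theorem 1 ([15]).** *Consider an MC and $k\ge0$ such that $y_k[s]<1$ for all $s\in S_?$. Let $\ell$ and $u$ be the minimum and maximum of $x_k[s]/(1-y_k[s])$ over $S_?$. Then*

$$
x_k+\ell y_k\le v\le x_k+u y_k .
$$

*Proof.* The hypothesis forces $k\ge1$. As $f$ is affine with linear part $h$, we have $f^k(t\mathbf 1)=x_k+ty_k$ for all real $t$. The definitions of $\ell$ and $u$ thus give $\ell\mathbf 1\le f^k(\ell\mathbf 1)$ and $f^k(u\mathbf 1)\le u\mathbf 1$. By Lemma 1(b), $\ell\mathbf 1\le v\le u\mathbf 1$. Now apply $f^k$. ∎

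## 4 Soundness for MDPs

In an MDP, the map $t\mapsto f^k(t\mathbf 1)$ is only piecewise affine. We show that the algorithm computes one of its pieces and keeps $u_k$ within that piece.

### 4.1 The Algorithm

Algorithm 1 is [15, Algorithm 2] with its two subroutines inlined and the constant entries outside $S_?$ omitted. The initial bounds are $\ell_0=-\infty$ and $u_0=+\infty$. More generally, we allow any $\ell_0,u_0$ with $\ell_0\mathbf 1\le v\le u_0\mathbf 1$. The number $d_k$ is called the *decision value*.

**Algorithm 1.** Sound value iteration [15] with precision $\varepsilon>0$.

$$
\begin{array}{rl}
1 & x_0\gets0;\quad y_0\gets\mathbf 1;\quad d_0\gets-\infty;\quad k\gets0\\
2 & \textbf{repeat}\\
3 & \quad k\gets k+1;\quad (\ell_k,u_k,d_k)\gets(\ell_{k-1},u_{k-1},d_{k-1})\\
4 & \quad \textbf{for each } s\in S_?\\
5 & \qquad X_\beta\gets b(s,\beta)+p(s,\beta)\cdot x_{k-1},\quad Y_\beta\gets p(s,\beta)\cdot y_{k-1}\quad\text{for all }\beta\in\mathit{Act}(s)\\
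6 & \qquad \text{choose }\alpha\in\mathit{Act}(s)\text{ maximizing }X_\alpha+tY_\alpha\text{ at }t=u_{k-1}\\
7 & \qquad x_k[s]\gets X_\alpha;\quad y_k[s]\gets Y_\alpha\\
8 & \qquad \textbf{for each }\beta\text{ with }Y_\beta<Y_\alpha:\quad d_k\gets\max\big(d_k,\ \frac{X_\beta-X_\alpha}{Y_\alpha-Y_\beta}\big)\\
9 & \quad \textbf{if } y_k[s]<1\text{ for all }s\in S_?\\
10 & \qquad \ell_k\gets\max\big(\ell_{k-1},\ \min_s\frac{x_k[s]}{1-y_k[s]}\big)\\
11 & \qquad u_k\gets\min\big(u_{k-1},\ \max\big(d_k,\ \max_s\frac{x_k[s]}{1-y_k[s]}\big)\big)\\
12 & \textbf{until } y_k[s_I]\cdot(u_k-\ell_k)<2\varepsilon\\
13 & \textbf{return } r=x_k[s_I]+y_k[s_I]\cdot(\ell_k+u_k)/2
\end{array}
$$

Following the text of [15, Section 4.2], "at $t=\infty$" means "for all sufficiently large real $t$". In that case, line 6 maximizes $Y_\alpha$ first and $X_\alpha$ second. All remaining ties may be resolved arbitrarily. The test in line 12 fails while a bound is infinite. Remark 2 discusses these conventions.

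### 4.2 Reduction to Ordinary Value Iteration

**Lemma 2.** *After $k\ge0$ iterations of Algorithm 1, we have $d_k\le u_k$, and every real $t$ satisfies*

$$
x_k+ty_k\le f^k(t\mathbf 1),\qquad\text{with equality if } d_k\le t\le u_k .
$$

*In particular, $x_k+u_ky_k=f^k(u_k\mathbf 1)$ whenever $u_k$ is finite.*

*Proof.* We use induction on $k$. For $k=0$, both sides equal $t\mathbf 1$ and $d_0=-\infty$. Let $k\ge1$, fix $s$, and let $\alpha$ be the action chosen at $s$. For any $\beta\in\mathit{Act}(s)$, line 6 makes the affine function

$$
\Delta(t)=(X_\alpha+tY_\alpha)-(X_\beta+tY_\beta)
$$

nonnegative at $u_{k-1}$. If its slope is at most zero, it is nonnegative for all $t\le u_{k-1}$. If its slope is positive, its root is at most $u_{k-1}$, and line 8 makes $d_k$ at least this root. In both cases, $\Delta\ge0$ on $[d_k,u_{k-1}]$.

The value $d_k$ is the maximum of $d_{k-1}$ and such roots, so $d_k\le u_{k-1}$. Lines 3 and 11 then give $d_k\le u_k$. Finally,

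$$
x_k[s]+ty_k[s]
=X_\alpha+tY_\alpha
\le\max_\beta\,(X_\beta+tY_\beta)
=f(x_{k-1}+ty_{k-1})[s]
\le f^k(t\mathbf 1)[s],
$$

where the last step uses the induction hypothesis and monotonicity. For $t\in[d_k,u_k]$, the first inequality is an equality because $\Delta(t)\ge0$ for every $\beta$. So is the second, because $[d_k,u_k]\subseteq[d_{k-1},u_{k-1}]$. ∎

*Example 1.* Consider a simplification of the MDP in [15, Fig. 2] with one state in $S_?$. Action $\alpha$ loops with probability $0.8$. Action $\beta$ loops with probability $0.4$ and reaches $G$ with probability $0.3$. All remaining probability leads to $S_0$. Thus $f(t)=\max(0.8t,\ 0.3+0.4t)$ and $v=0.5$.

Starting from $u_0=\infty$, the algorithm chooses $\alpha$ and obtains $x_1+ty_1=0.8t$. This agrees with $f(t)$ exactly when $t\ge d_1=0.75$. The quotient $x_1/(1-y_1)=0$ lies outside this range and is not an upper bound. Line 11 instead sets $u_1=0.75$, which is certified by $f(0.75)=0.6\le0.75$.

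### 4.3 Correctness and Termination

We now obtain the main theorem of [15].

**Theorem 2 ([15, Theorem 5]).** *For every contracting MDP, goal set $G$, and precision $\varepsilon>0$, Algorithm 1 terminates, and its result satisfies $|r-v[s_I]|<\varepsilon$.*

*Proof.* We claim that $\ell_k\mathbf 1\le v\le u_k\mathbf 1$ for all $k$. This holds initially, so it suffices to consider a bound that changes in iteration $k$. A new $\ell_k$ is finite and at most every quotient $x_k[s]/(1-y_k[s])$. A new $u_k$ is finite and at least every quotient. Multiplying by $1-y_k[s]>0$ and using Lemma 2 gives, respectively,

$$
\ell_k\mathbf 1\le x_k+\ell_ky_k\le f^k(\ell_k\mathbf 1)
\qquad\text{and}\qquad
f^k(u_k\mathbf 1)=x_k+u_ky_k\le u_k\mathbf 1 .
$$

Lemma 1(b) proves the claim. Once both bounds are finite, we apply $f^k$ to the claim and use Lemma 2 again:

$$
x_k+\ell_ky_k\le f^k(\ell_k\mathbf 1)\le v\le f^k(u_k\mathbf 1)=x_k+u_ky_k . \tag{1}
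$$

On termination, $r$ is therefore the midpoint of an interval of length less than $2\varepsilon$ that contains $v[s_I]$.

Suppose that the algorithm runs forever. Lines 5 and 7 give $0\le y_k\le h^k(\mathbf 1)$, so $y_k\to0$ by Lemma 1(a). Hence the test in line 9 eventually succeeds. From then on, $u_k-\ell_k$ is finite, nonnegative and nonincreasing. Thus $y_k[s_I]\cdot(u_k-\ell_k)\to0$, and line 12 ends the loop, a contradiction. ∎

For MCs, $d_k$ stays at $-\infty$ and Algorithm 1 becomes [15, Algorithm 1], so Theorem 2 contains [15, Theorem 2]. Maximal expected rewards are covered under the assumption of Section 2.1. Minimal values in a contracting MDP are obtained by running the algorithm with $-b$ in place of $b$ and negating the result.

*Remark 1.* By backward induction [14], $f^k(t\mathbf 1)[s]$ is the maximum over all schedulers $\sigma$ of $\Pr^\sigma_s(\Diamond^{\le k}G)+t\cdot\Pr^\sigma_s(\Box^{\le k}S_?)$, where $\Box^{\le k}S_?$ is the event of staying in $S_?$ for $k$ steps. The equality in Lemma 2 is thus the operator form of the optimality invariant stated in [15, Lemma 3] and proved in [2]. Our proof does not use this interpretation.

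*Remark 2.* The reading of $t=\infty$ in line 6 matters. For this case, the pseudocode in [15, Algorithm 3] maximizes only $Y_\alpha$, and its ties cannot be resolved arbitrarily. Suppose that $S_?$ has one state, whose two actions reach $G$ with probabilities $1/4$ and $3/4$ and otherwise lead to $S_0$. Both have $Y=0$. Choosing the first returns $1/4$, although $v=3/4$. The "sufficiently large" reading selects the second.

The convention for line 12 is inessential. With $0\cdot\infty=0$, the algorithm could also stop while a bound is infinite, provided that $y_k[s_I]=0$, and return $x_k[s_I]$. By Lemma 2, (1) holds with each infinite bound replaced by a real number of the same sign and sufficiently large magnitude. The result is then exact.

## 5 Conclusion

On contracting MDPs, the upper estimate of sound value iteration coincides with ordinary value iteration from a constant vector that is chosen in hindsight. The decision value keeps the earlier choices of actions valid for the new constant, and the quotients $x_k[s]/(1-y_k[s])$ supply the premise of fixpoint induction. Correctness follows from these two facts. We have not treated the Gauss-Seidel and topological variants in [15], or the extensions to games and end components in [1,2].
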